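# Optimal Benders Decomposition for Multi-objective Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many Benders subproblems must be solved to approximate the whole non-dominated set of a two-stage stochastic linear program with $p$ objectives. The task is to find, for every weighting of the objectives, an $\varepsilon$-optimal first-stage solution and the optimal value to within $\varepsilon$. One weighted-sum problem takes about $\varepsilon^{-2}$ scenario subproblems, and scalarisation handles all weights with about $\varepsilon^{-(p+3)/2}$. With $q\le\varepsilon^{-2}$ first-stage variables, we show that the optimal number is $q^{1/4}\varepsilon^{-2}$ for two objectives and $q^{1/2}\varepsilon^{-(p+1)/2}$ for three or more, up to logarithmic factors. For fixed $q$ and at most three objectives, the whole non-dominated set therefore costs essentially the same as one of its points. Our algorithm uses the weighted optimality cuts of earlier weights as control variates for later ones. The matching lower bounds hold for all randomised decomposition algorithms; for $p\ge4$ they assume that $q$ is at least logarithmic in $1/\varepsilon$.

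## 1. Introduction

Decisions taken under uncertainty are often judged by several criteria, such as cost, emissions and service level. Two-stage stochastic models of such decisions have one subproblem per scenario and are usually solved by Benders decomposition (Benders, 1962; Van Slyke and Wets, 1969). When there are many scenarios, solving subproblems is already expensive for one objective. A decision maker who wants to see the trade-offs needs solutions for all weightings of the objectives. We ask how much of the subproblem work can be shared between these weightings.

Several decomposition methods share information between weights. Raith et al. (2025) introduce weighted optimality cuts and generate them within the bi-objective simplex method. In most of their experiments this is faster than solving weighted-sum problems separately. They name stochastic problems with multiple subproblems, and problems with three or more objectives, as future work. Dowson et al. (2022) exploit the saddle structure of the value functions of bi-objective multi-stage problems, and An et al. (2026) reuse subproblem bases in a dichotomic search. These papers do not quantify the saving that is possible in the worst case.

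A benchmark follows from scalarisation. In the worst case, an $\varepsilon$-approximation of a convex non-dominated set in $\mathbb R^p$ needs $\Theta(\varepsilon^{-(p-1)/2})$ weights; see Dudley (1974) and Bronshtein and Ivanov (1975) (convex bodies), Rote (1992) (sandwich algorithms) and Giesen et al. (2012) (solution paths). One weighted-sum problem needs $\Theta(\varepsilon^{-2})$ sampled subproblems (Nemirovski and Yudin, 1983; Nemirovski et al., 2009). The product $\varepsilon^{-(p+3)/2}$ is the best general bound of which we are aware.

Larger savings are known under smoothness assumptions. Multilevel Monte Carlo methods share samples between the parameter values of a smooth integral (Heinrich and Sindambiwe, 1999). Dong et al. (2025) compute a whole solution path by one stochastic optimisation when the objective is smooth and strongly convex and the path is smooth. Linear programs lack this regularity: their optimal solutions jump as the weight changes.

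In this paper, we introduce the model, state the main theorem and explain how cuts can serve as control variates in Section 2. Section 3 presents and analyses the algorithm. Section 4 constructs worst-case instances and compares the result with scalarisation, and Section 5 concludes. Two technical lemmas are proved in the appendices.

Our contributions are the following. Firstly, we show that weighted cuts reduce sampling error without any smoothness. The slack of a cut is non-negative in every scenario, so a cut that is nearly tight on average has a slack of small variance. Secondly, we turn this observation into the Multilevel Benders Algorithm (MBA). For a fixed number of first-stage variables, it improves on scalarisation by a factor of about $\varepsilon^{-1/2}$ for two objectives and about $\varepsilon^{-1}$ for three or more. Finally, we prove lower bounds that match the MBA, up to logarithmic factors, in both the accuracy and the number of first-stage variables.

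## 2. Benders Decomposition for Multi-objective Stochastic Linear Optimisation Problems

Section 2.1 defines the problem and the cost model. Section 2.2 treats a single weight, and Section 2.3 describes how information passes between weights.

Throughout, $p\ge2$ is fixed, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. Implicit constants depend only on $p$.

### 2.1. Multi-objective Stochastic Linear Programs

Let $\mathcal Y\subseteq\mathbb R^q$ be a known non-empty polytope and let $\xi$ be a random scenario. A Multi-objective Stochastic Linear Program (MSLP) has the form

$$
\begin{aligned}
\min\quad&\mathbb E\,[F_\xi y+C_\xi x(\xi)]\in\mathbb R^p\\
\text{s.t.}\quad&A_\xi x(\xi)+B_\xi y\ge b_\xi,\quad x(\xi)\ge0\quad\text{for all }\xi,\qquad y\in\mathcal Y.
\end{aligned}\tag{1}
$$

Let $\Lambda=\{\lambda\in\mathbb R^p_{\ge0}\mid\mathbf 1^\top\lambda=1\}$ be the set of weights. The weighted subproblem of scenario $\xi$ is

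$$
Q_\xi(y,\lambda)=\min\{\lambda^\top(F_\xi y+C_\xi x)\mid A_\xi x\ge b_\xi-B_\xi y,\ x\ge0\}.\tag{2}
$$

We write $Q=\mathbb E\,Q_\xi$ and $v(\lambda)=\min_{y\in\mathcal Y}Q(y,\lambda)$.

**Definition 1.** A *solve* at $(\xi,y,\lambda)$ selects optimal primal and dual solutions $x,\pi$ of (2) by a fixed measurable rule. It returns the objective vector $z=F_\xi y+C_\xi x$ and the *weighted cut*

$$
\ell(y')=\lambda^\top F_\xi y'+(b_\xi-B_\xi y')^\top\pi .
$$

A *decomposition algorithm* may draw independent scenarios and may use each draw in any number of solves. It learns about the scenario data only through solves. Its *cost* is the number of solves.

This cut is the weighted optimality cut of Raith et al. (2025), with the first-stage cost included.

**Remark 1.** We assume that (2) has an optimal solution for all $\xi$, $y\in\mathcal Y$ and $\lambda\in\Lambda$, so no feasibility cuts are needed. We also assume that the problem is scaled so that $\|y\|\le1$ on $\mathcal Y$, and every solve returns $z\in[-1,1]^p$ and $\|\nabla\ell\|\le1$. Neither the number of scenarios nor the size of a subproblem is restricted.

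For an affine function $a$, let $\|a\|_{\mathcal Y}=\max\{\|\nabla a\|,\max_{\mathcal Y}|a|\}$. By linear programming duality, a solve at $(\xi,y,\lambda)$ satisfies

$$
\ell\le Q_\xi(\cdot,\lambda)\text{ on }\mathcal Y,\qquad \ell(y)=Q_\xi(y,\lambda)=\lambda^\top z,\qquad Q_\xi(y,\lambda')\le\lambda'^\top z\ \text{ for all }\lambda'\in\Lambda.\tag{3}
$$

Hence $\|\ell\|_{\mathcal Y}\le3$. Moreover, $Q_\xi$ is convex in $y$, and it is concave and 1-Lipschitz in $\lambda$ for the 1-norm. For weights $\lambda,\lambda_j$ and convex coefficients $\alpha_j$, it follows that

$$
\sum_j\alpha_jQ_\xi(y,\lambda_j)-\rho\le Q_\xi(y,\lambda),\qquad\text{where }\rho=\Big\|\lambda-\sum_j\alpha_j\lambda_j\Big\|_1 .\tag{4}
$$

The same inequality holds for $Q$ and for $v$.

**Definition 2.** An *$\varepsilon$-solution* of (1) is a pair of maps $v^-:\Lambda\to\mathbb R$ and $\hat y:\Lambda\to\mathcal Y$, which can be evaluated without further solves, such that

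$$
v^-(\lambda)\le v(\lambda)\le Q(\hat y(\lambda),\lambda)\le v^-(\lambda)+\varepsilon\qquad\text{for all }\lambda\in\Lambda .
$$

An $\varepsilon$-solution also approximates the non-dominated set. This set lies on the boundary of the upper image $\mathcal Z=\{z\mid\lambda^\top z\ge v(\lambda)\text{ for all }\lambda\in\Lambda\}$. Replacing $v$ by $v^-$ gives a set $\mathcal Z^-$ with $\mathcal Z\subseteq\mathcal Z^-\subseteq\mathcal Z-\varepsilon\mathbf 1$.

We can now state the main result. The notation $\tilde O$ hides a fixed power of $\log(1/(\varepsilon\beta))$.

**Theorem 1.** *Let $\varepsilon,\beta\in(0,1/2)$ and $q_\varepsilon=\min\{q,\varepsilon^{-2}\}$, and put*

$$
T_p(q,\varepsilon)=\begin{cases}q_\varepsilon^{1/4}\,\varepsilon^{-2}&\text{if }p=2,\\[2pt] q_\varepsilon^{1/2}\,\varepsilon^{-(p+1)/2}&\text{if }p\ge3.\end{cases}
$$

*The following hold for MSLPs that satisfy Remark 1.*

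*(a) There is a decomposition algorithm of cost $\tilde O(T_p(q,\varepsilon))$ that returns an $\varepsilon$-solution with probability at least $1-\beta$.*

*(b) There is a constant $c>0$ with the following property. Let $\varepsilon\le c$, and suppose that a decomposition algorithm makes at most $T$ solves and returns an $\varepsilon$-solution with probability at least $2/3$ on every instance with $q$ first-stage variables. Then $T\ge c\,\varepsilon^{-2}$. If $q\ge c^{-1}\log(1/\varepsilon)$, then $T\ge c\,T_p(q,\varepsilon)$.*

For $p\in\{2,3\}$, the two bounds in (b) together match (a) up to logarithmic factors for every $q\ge1$.

### 2.2. Single-Objective Benders Decomposition with Sampled Cuts

We first describe what is retained after a weighted-sum problem has been solved.

**Definition 3.** A *record* at weight $\lambda$ consists of points $y_1,\dots,y_n\in\mathcal Y$, an affine function $\hat L$ and a number $\hat v$. Its *decision* is $\bar y=\frac1n\sum_ty_t$. Its *random cut* for scenario $\xi$ is the cut returned by a solve at $(\xi,y_t,\lambda)$, where $t$ is drawn uniformly from $\{1,\dots,n\}$. Its *mean cut* $L$ is the expectation of the random cut over $t$ and $\xi$.

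The mean cut is unknown to the algorithm, and $\hat L$ is an estimate of it. With a record we associate the optimality gap and the slack

$$
\Gamma(y)=Q(y,\lambda)-v(\lambda)\ge0,\qquad S(y)=Q(y,\lambda)-L(y)\ge0 .
$$

We write $\bar\Gamma=\frac1n\sum_t\Gamma(y_t)$. Convexity gives $\Gamma(\bar y)\le\bar\Gamma$.

**Definition 4.** A record is *$(e,\eta)$-accurate* if, for all $y\in\mathcal Y$,

$$
|\hat L(y)-L(y)|\le e+\eta\Gamma(y),\qquad S(y)\le2\Gamma(y)+3e,\qquad\Gamma(\bar y)\le3e,\qquad|\hat v-v(\lambda)|\le5e .
$$

The term $\eta\Gamma(y)$ lets the estimate be coarse at poor first-stage solutions. The first way to produce a record is standard stochastic approximation (Nemirovski et al., 2009).

**Lemma 1.** *For $e\in(0,1)$ and any weight, $O(e^{-2}\log(1/\beta))$ solves produce a record with $\|\hat L\|_{\mathcal Y}\le3$ that is $(e,0)$-accurate with probability at least $1-\beta$.*

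*Proof.* Start at any $y_1\in\mathcal Y$. In step $t$, draw $\xi_t$ and obtain the cut $\ell_t$ at $(\xi_t,y_t,\lambda)$. Let $y_{t+1}$ be the projection of $y_t-2n^{-1/2}\nabla\ell_t$ onto $\mathcal Y$. Put $\hat L=\frac1n\sum_t\ell_t$ and $\hat v=\frac1n\sum_t\ell_t(y_t)$.

Telescoping $\|y_t-y\|^2$ gives $\hat v-\hat L(y)\le2/\sqrt n\le e$ for all $y\in\mathcal Y$. The numbers $\ell_t(y_t)$ and the coefficient vectors of the $\ell_t$ have bounded norm. We apply to them the Azuma–Hoeffding inequality, which holds in Euclidean space with dimension-free constants (Pinelis, 1994). With probability at least $1-\beta$, we obtain $|\hat L-L|\le e$ on $\mathcal Y$ and $|\hat v-v(\lambda)-\bar\Gamma|\le e$. Hence

$$
\bar\Gamma+S(y)-\Gamma(y)=v(\lambda)+\bar\Gamma-L(y)\le3e .
$$

At a minimiser $y$ of $Q(\cdot,\lambda)$ this gives $\bar\Gamma\le3e$. All four conditions follow. ∎

### 2.3. Weighted Cuts as Control Variates

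Applying Lemma 1 at every weight repeats work, as the following example shows.

**Example 1.** Let $\xi$ be uniform on $[0,1]$, and let the subproblem minimise $((\xi-1)x,\ \xi x)$ over $0\le x\le1$. At weight $(s,1-s)$ its value, and its cut, is $\min\{0,\xi-s\}$. Suppose that the mean cuts at $s-d$ and $s+d$ are known. For each scenario, the value at $s$ exceeds the average of these two cuts by $\frac12\max\{0,d-|\xi-s|\}$. This slack lies in $[0,1]$ and has mean $d^2/2$, so its variance is at most $d^2/2$. To estimate the optimal value at $s$, it suffices to estimate the mean slack. For $d\ge\sqrt\varepsilon$ this takes $O(d^2\varepsilon^{-2})$ solves.

In general, (4) allows the random cuts of several records to be combined into a valid cut at a new weight. Raith et al. (2025, Lemma 1) use convex combinations of weighted cuts to prove that their algorithm is correct. We use them to cancel noise.

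**Definition 5.** Let records $j$, called *parents*, and convex coefficients $\alpha_j$ be given. Let $\ell$ be the cut at $(\xi,y,\lambda)$, and let $\ell_j$ be a random cut of parent $j$ for the same scenario $\xi$. The *corrected cut* is

$$
a=\ell-\sum_j\alpha_j(\ell_j-\hat L_j).\tag{5}
$$

A corrected cut costs one solve for $\ell$ and one per parent. The records from which the parents were built are not evaluated again. We have $\|a\|_{\mathcal Y}\le6+\max_j\|\hat L_j\|_{\mathcal Y}$.

## 3. Algorithm for Multi-objective Stochastic Benders Decomposition

The MBA maintains a lower and an upper model of $v$. It works in phases, each of which reduces the bound on the gap between the models by a constant factor. Later phases need more weights, but each weight costs less because better parents are available.

Let $\delta=\varepsilon/70$. For a record $j$ at weight $\lambda_j$, let $z_j$ be the expected objective vector of a solve at $(\xi,\bar y_j,\lambda_j)$. This is the objective vector of a feasible solution of (1). The MBA estimates it by a sample mean $\hat z_j$ over fresh scenarios. The models are

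$$
v^-(\lambda)=\max_\alpha\Big\{\sum_j\alpha_j\hat v_j-\Big\|\lambda-\sum_j\alpha_j\lambda_j\Big\|_1\Big\}-\delta,\tag{6}
$$

$$
v^+(\lambda)=\min_jm_j(\lambda),\qquad m_j(\lambda)=\hat v_j+\hat z_j^\top(\lambda-\lambda_j)+\tfrac14\|\lambda-\lambda_j\|^2+3\delta .\tag{7}
$$

In (6), $\alpha$ ranges over convex coefficients. By Carathéodory's theorem, some maximiser has at most $p+1$ non-zero entries. Because of the quadratic term in (7), $\hat z_j$ only has to be accurate to $\sqrt\delta$.

Put $\gamma_r=5\cdot0.9^{\,r-1}$ for $r\ge0$, and let $R=O(\log(1/\varepsilon))$ be the last index with $\gamma_R>\varepsilon$. The remaining parameters are

$$
e_0=\frac{\delta}{5(R+1)},\qquad\kappa_r=\frac{e_0}{170\gamma_r},\qquad G=6R+7,\qquad\beta_0=\frac{\beta}{2M}.
$$

Here $M$ is a sufficiently large constant times $\varepsilon^{-(p-1)/2}$. The algorithm is stopped if it asks for more than $M$ records. Let $\Lambda_\varepsilon\subset\Lambda$ be a finite set within 1-norm distance $\varepsilon/25$ of every weight.

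**Algorithm 1: MBA**

1. Create a record at any weight by Lemma 1 with $(e_0,\beta_0)$, and compute its $\hat z$ as in line 7.
2. **For** $r=1,\dots,R$:
3. &emsp;Let $J$ be the set of existing records.
4. &emsp;**While** some $\lambda\in\Lambda_\varepsilon$ has $v^+(\lambda)-v^-(\lambda)>0.8\gamma_r$:
5. &emsp;&emsp;**If** $\sqrt q\,\gamma_r>1$, create a record at $\lambda$ by Lemma 1 with $(e_0,\beta_0)$.
6. &emsp;&emsp;**Otherwise**, let $\alpha$ maximise (6) over the records in $J$, with at most $p+1$ non-zero entries. Create a record by `Refine`$(\lambda,\alpha,\kappa_r,\gamma_r,\beta_0)$.
7. &emsp;&emsp;Compute $\hat z$ for the new record from $O(\delta^{-1}\log(1/\beta_0))$ solves, and update $v^-$ and $v^+$.
8. **Return** $v^-$ and the map $\hat y(\lambda)=\bar y_j$, where $j$ minimises $m_j(\lambda)$.

Line 4 selects the next weight. While the gap is large, line 5 treats this weight on its own. Once the gap is at most $q^{-1/2}$, line 6 uses corrected cuts. Parents are taken only from earlier phases, so errors accumulate over at most $R$ generations.

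The function `Refine` is given in Algorithm 2. The absolute constants $c_0$ and $c_1$ are fixed in the proofs. Densities refer to Lebesgue measure on the affine hull of $\mathcal Y$.

**Algorithm 2:** `Refine`$(\lambda,\alpha,\kappa,\gamma,\beta)$

1. Let $\theta=c_0\kappa\sqrt q/G$, and let $n\ge2$ be the least integer with $n\ge c_1G\sqrt q\,\log^4(n/\beta)/(\kappa^2\gamma)$.
2. **For** $t=1,\dots,n$:
3. &emsp;Let $y_t$ be the mean of the distribution $\mu_t$ on $\mathcal Y$ with density proportional to
$$
\exp\Big(-\frac q2\|y\|^2+\theta\sum_{s<t}\big(d_s(y)-\kappa|d_s(y)|\big)\Big).
$$
4. &emsp;Draw $\xi_t$ and form the corrected cut $a_t$ at $(\xi_t,y_t,\lambda)$.
5. &emsp;Put $d_t(y)=a_t(y_t)-a_t(y)$.
6. **Return** $y_1,\dots,y_n$, $\ \hat L=\frac1n\sum_ta_t$ and $\hat v=\frac1n\sum_ta_t(y_t)$.

Line 3 takes the place of the Benders master problem and requires no solves.

### 3.1. Correctness of Algorithm 2

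At good first-stage solutions, corrected cuts are close to $v(\lambda)$ on average. Their gradients need not be small, so the proof of Lemma 1 would show no gain. Lemmas 2 and 3 instead bound the optimisation error and the sampling error in terms of the values of the cuts. Proposition 1 combines them.

**Lemma 2.** *Let $\kappa\in(0,1]$. Let $a_1,\dots,a_n$ be any affine functions with $\|\nabla a_t\|\le G$, and define $y_t$ and $d_t$ as in Algorithm 2. Then, for all $y\in\mathcal Y$,*

$$
\sum_td_t(y)\le\kappa\sum_t|d_t(y)|+O\big(G\sqrt q\,\log(2n)/\kappa\big).
$$

**Lemma 3.** *Let $\kappa\in(0,1]$ and $n\ge2$. Let $X_1,\dots,X_n$ be an adapted sequence of random affine functions with $\|X_t\|_{\mathcal Y}\le G$. Write $\mathbb E_t$ for the expectation conditional on the history before step $t$. With probability at least $1-\beta$, for all $y\in\mathcal Y$ and for both $\varphi(x)=x$ and $\varphi(x)=|x|$,*

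$$
\Big|\sum_t\big(\varphi(X_t(y))-\mathbb E_t\varphi(X_t(y))\big)\Big|\le\kappa\sum_t\mathbb E_t|X_t(y)|+O\big(G\sqrt q\,\log^4(n/\beta)/\kappa\big).
$$

The proofs are in Appendices A and B. Lemma 2 is a variant of the small-loss bounds of online learning. The use of density updates and their centroids follows Paes Leme et al. (2022). See Sakaue (2026) for minimax small-loss bounds, and Gupta et al. (2026) for the rate $\sqrt q$ in online inverse optimisation. We need a version for the linear cuts themselves, because their average is passed on to later weights. Lemma 3 combines chaining with a PAC-Bayesian inequality, as in Audibert and Bousquet (2007).

**Proposition 1.** *Suppose that all parents are $(e,\eta)$-accurate with $\|\hat L_j\|_{\mathcal Y}\le G-7$, and that*

$$
v(\lambda)+\rho-\sum_j\alpha_jv(\lambda_j)\le\gamma,\tag{8}
$$

*with $\rho$ as in (4). Put $\eta'=\eta+17\kappa$ and $e'=e+\eta'\gamma$, and suppose that $3e'\le\gamma$. Then Algorithm 2 returns an $(e',\eta')$-accurate record with probability at least $1-\beta$.*

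*Proof.* The condition $3e'\le\gamma$ implies $3e\le\gamma$, $\eta\le\eta'\le1/3$ and $\kappa\le1/8$. Write $v=v(\lambda)$, $W=\Gamma+\gamma$ and $\bar W=\bar\Gamma+\gamma$. We omit the argument $y\in\mathcal Y$ where possible.

*Step 1: the parents are nearly tight.* Let $\ell_t$ and $\ell_{j,t}$ be the cuts used in step $t$, and put

$$
h_t=\sum_j\alpha_j\ell_{j,t}-\rho,\qquad H=\sum_j\alpha_jL_j-\rho,\qquad\hat H=\sum_j\alpha_j\hat L_j-\rho .
$$

Then $a_t=\ell_t-h_t+\hat H$ and $\mathbb E_th_t=H$. By (3) and (4), $h_t\le Q_{\xi_t}(\cdot,\lambda)$.

By (4), the function $D=Q(\cdot,\lambda)+\rho-\sum_j\alpha_jQ(\cdot,\lambda_j)$ is non-negative. By (8), $D+\sum_j\alpha_j\Gamma_j\le W$. Since $Q(\cdot,\lambda)-H=D+\sum_j\alpha_jS_j$, the accuracy of the parents gives

$$
0\le Q(\cdot,\lambda)-H\le2W+3e\le3W,\qquad|\hat H-H|\le e+\eta W\le W .\tag{9}
$$

In particular, $H-v=\Gamma-(Q(\cdot,\lambda)-H)$ has absolute value at most $3W$.

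*Step 2: the sampling error.* Let $X_t=a_t-v$, so that $\|X_t\|_{\mathcal Y}\le G$. We have

$$
X_t=\big(\ell_t-Q_{\xi_t}(\cdot,\lambda)\big)+\big(Q_{\xi_t}(\cdot,\lambda)-h_t\big)+(\hat H-H)+(H-v).
$$

The first term is non-positive and vanishes at $y_t$. The second is non-negative. Since $y_t$ is chosen before $\xi_t$ is drawn, $\frac1n\sum_t\mathbb E_t\ell_t$ is the mean cut $L$ of the new record. Therefore (9) gives

$$
\frac1n\sum_t\mathbb E_t|X_t|\le S+7W,\qquad\frac1n\sum_t\mathbb E_t|X_t(y_t)|\le7\bar W .
$$

Apply Lemma 3, with failure probability $\beta/2$ each time, to the functions $X_t$ and to the constant functions $X_t(y_t)$. Choose $c_1$ so that the additive terms in Lemmas 2 and 3 are at most $n\kappa\gamma$. Using (9) and $\kappa\le1/8$, we obtain with probability at least $1-\beta$, for all $y$,

$$
|\hat L-L|\le e+\eta W+\kappa(S+8W),\qquad\frac1n\sum_t|X_t|\le2S+8W,\tag{10}
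$$

$$
|\hat v-v-\bar\Gamma|\le e+(\eta+8\kappa)\bar W,\qquad\frac1n\sum_t|X_t(y_t)|\le8\bar W .\tag{11}
$$

*Step 3: the optimisation error.* Since $d_t(y)=X_t(y_t)-X_t(y)$, Lemma 2 and the second inequalities in (10) and (11) give

$$
\hat v-\hat L\le\kappa(2S+8W+9\bar W).
$$

Adding the first inequalities in (10) and (11) yields

$$
\bar\Gamma+S-\Gamma=v+\bar\Gamma-L\le2e+\eta'(S+W+\bar W)=2e'+\eta'(S+\Gamma+\bar\Gamma).
$$

As $\eta'\le1/3$, it follows that

$$
\bar\Gamma+S(y)\le2\Gamma(y)+3e'\qquad\text{for all }y\in\mathcal Y.\tag{12}
$$

This proves the second condition of Definition 4. At a point with $\Gamma(y)=0$ it gives $\bar\Gamma\le3e'$, which proves the third. By (12) we also have $S\le2W$, so (10) gives $|\hat L-L|\le e+\eta'W=e'+\eta'\Gamma$. Finally, (11) gives $|\hat v-v|\le e'+(1+\eta')\bar\Gamma\le5e'$. ∎

### 3.2. Correctness of Algorithm 1

We call record $j$ *reliable* if

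$$
|\hat v_j-v(\lambda_j)|\le\delta,\qquad\lambda_j^\top z_j\le v(\lambda_j)+\delta,\qquad\|\hat z_j-z_j\|\le\sqrt\delta .
$$

Suppose that all records are reliable. Then (3), (4) and the inequality $\sqrt\delta\,x\le\delta+x^2/4$ give

$$
v^-(\lambda)\le v(\lambda)\le Q(\bar y_j,\lambda)\le\lambda^\top z_j\le m_j(\lambda)\le\lambda^\top z_j+5\delta+\tfrac12\|\lambda-\lambda_j\|^2\tag{13}
$$

for all $j$ and all $\lambda\in\Lambda$.

Lemma 4 bounds the number of weights in one phase. It adapts the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975) to inexact information. Proposition 2 then proves Theorem 1(a).

**Lemma 4.** *Let $70\delta\le\gamma\le5$, and suppose that $v^+-v^-\le\gamma$ on $\Lambda$. Suppose that further records are added one at a time, each at a weight where the current gap exceeds $0.8\gamma$. If all records are reliable, then $O(\gamma^{-(p-1)/2})$ records are added.*

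*Proof.* Let $v_k^\pm$ be the models just before record $k$ is added. Each added record falls under one of two cases.

Case 1: $v_k^+(\lambda_k)-v(\lambda_k)>0.2\gamma$. Put $w_k=z_k$. If $j<k$ both fall under this case, then (13) and reliability give

$$
\lambda_k^\top z_k-\delta+0.2\gamma<\lambda_k^\top z_j+5\delta+\tfrac12\|\lambda_k-\lambda_j\|^2,\qquad\lambda_j^\top z_j\le\lambda_j^\top z_k+\delta .
$$

Adding these inequalities and using $7\delta\le\gamma/10$, we obtain

$$
(\lambda_k-\lambda_j)^\top(w_j-w_k)+\tfrac12\|\lambda_k-\lambda_j\|^2\ge\gamma/10 .\tag{14}
$$

Case 2: $v(\lambda_k)-v_k^-(\lambda_k)>0.6\gamma$. Formula (6) defines a concave function on $\mathbb R^p$ that is 1-Lipschitz for the 1-norm. Hence there is an affine function $g_k\ge v_k^-$ with $g_k(\lambda_k)=v_k^-(\lambda_k)$ and gradient $w_k\in[-1,1]^p$.

Let $j<k$ both fall under this case. Then $g_k(\lambda_j)\ge\hat v_j-\delta\ge v(\lambda_j)-2\delta$. Since the lower model never decreases, we also have $g_j(\lambda_k)\ge v(\lambda_k)-\gamma$. Thus

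$$
(g_k-g_j)(\lambda_j)>0.6\gamma-2\delta,\qquad(g_k-g_j)(\lambda_k)<0.4\gamma .
$$

Subtracting shows that (14) holds again.

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\lambda_k-\lambda_j\in\mathbf 1^\perp$, inequality (14) implies

$$
\|P(\lambda_k-w_k)-P(\lambda_j-w_j)\|^2\ge\gamma/5
$$

for any two records in the same case. These points lie in a $(p-1)$-dimensional ball of radius $1+\sqrt p$. Comparing volumes proves the claim. ∎

**Proposition 2.** *Algorithm 1 has cost $\tilde O(T_p(q,\varepsilon))$ and returns an $\varepsilon$-solution with probability at least $1-\beta$.*

*Proof.* Count line 1 as phase 0, and put $e_r=(r+1)e_0$ and $\eta_r=e_0/\gamma_r$. The parameters satisfy

$$
\eta_r=\eta_{r-1}+17\kappa_r,\qquad e_r=e_{r-1}+\eta_r\gamma_r,\qquad5e_r\le\delta\le\gamma_r .
$$

By the bound after (5), a record of phase $r$ has $\|\hat L\|_{\mathcal Y}\le3+6r$. Every parent therefore has $\|\hat L\|_{\mathcal Y}\le G-7$.

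Say that a record of phase $r$ *succeeds* if it is $(e_r,\eta_r)$-accurate and $\|\hat z-z\|\le\sqrt\delta$. Such a record is reliable. Consider the run for as long as all records succeed.

We claim that $v^+-v^-\le\gamma_r$ at the start of phase $r$. With one record, (6) and (7) bound the gap by $4.5+4\delta\le\gamma_1$. At the end of phase $r$, the gap is at most $0.8\gamma_r$ on $\Lambda_\varepsilon$. It is $5/2$-Lipschitz for the 1-norm, so it is at most $0.8\gamma_r+\varepsilon/10\le\gamma_{r+1}$ on $\Lambda$. This proves the claim.

Let $v_J^-$ be the lower model at the start of phase $r$. The coefficients chosen in line 6 satisfy

$$
v(\lambda)+\rho-\sum_j\alpha_jv(\lambda_j)\le v(\lambda)-v_J^-(\lambda)\le\gamma_r ,
$$

which is (8). All parents are $(e_{r-1},\eta_{r-1})$-accurate. By Lemma 1 or Proposition 1, and Hoeffding's inequality for $\hat z$, the next record fails with conditional probability at most $2\beta_0$.

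By Lemma 4, the number of records before any failure is at most $1+O\big(\sum_r\gamma_r^{-(p-1)/2}\big)\le M-1$. Hence, with probability at least $1-2M\beta_0=1-\beta$, no record fails and the algorithm reaches line 8. The gap is then at most $\gamma_{R+1}\le\varepsilon$, and (13) shows that the output is an $\varepsilon$-solution.

It remains to count solves. A record in line 5 costs $\tilde O(\varepsilon^{-2})$. A record in line 6 costs at most $(p+2)n=\tilde O(\sqrt q\,\gamma_r\varepsilon^{-2})$. In this case $q\le\varepsilon^{-2}$, so factors of $\log q$ are absorbed. Both bounds cover line 7. Phase $r$ therefore costs

$$
\tilde O\big(\varepsilon^{-2}\,\gamma_r^{-(p-1)/2}\min\{1,\sqrt q\,\gamma_r\}\big).\tag{15}
$$

For $p=2$, the factor after $\varepsilon^{-2}$ is at most $\min\{q^{1/4},\varepsilon^{-1/2}\}$. For $p\ge3$ it is non-increasing in $\gamma_r$, so it is at most $\varepsilon^{-(p-3)/2}q_\varepsilon^{1/2}$. Summing over the phases gives $\tilde O(T_p(q,\varepsilon))$. A run that exceeds this budget contains a failed record and may be stopped. ∎

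**Remark 2.** The MBA returns $O(\varepsilon^{-(p-1)/2})$ distinct decisions. By (13), each point of $\mathcal Z+\varepsilon\mathbf 1$ is componentwise at least some convex combination of the vectors $z_j$. The corresponding solutions are thus an approximate version of a complete set of efficient extreme solutions. The individual vectors $z_j$ are estimated only to within $\sqrt\delta$. Any one of them can be estimated to within $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ further solves.

**Remark 3.** The proof uses only Remark 1, property (3), and the convexity and compactness of $\mathcal Y$. It therefore also covers the minimisation of $p$ expected Lipschitz convex functions. A solve then evaluates the $p$ functions and their subgradients for one sample at one point.

## 4. Worst-Case Instances

We now prove Theorem 1(b). The instances hide an independent estimation problem at each of many weights. Each problem is visible only in its own region of $\mathcal Y$, so a solve gives information about at most one of them. The analysis uses Assouad's method (see Tsybakov, 2009).

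### 4.1. Construction of the Instances

Let $\varepsilon$ be small and $q\ge c^{-1}\log(1/\varepsilon)$. Put

$$
m=\min\{\lfloor q/2\rfloor,\lfloor(80\varepsilon)^{-2}\rfloor\},\qquad k=q-m-p,\qquad a=\frac1{2\sqrt m}.
$$

For small enough $c$, we have $m=\Theta(q_\varepsilon)$ and $40\varepsilon\le a\le1/34$. Fix a scale $\gamma\in[40\varepsilon,a]$, and let

$$
\omega=\gamma/a\le1,\qquad\nu=20\varepsilon/\gamma\le1/2 .
$$

**Weights.** Choose a maximal set $\lambda^1,\dots,\lambda^N\in\Lambda$ with pairwise squared distances at least $136p\gamma$. Then $N=\Theta(\gamma^{-(p-1)/2})$. The vectors $f^i=(\|\lambda^i\|^2\mathbf 1-2\lambda^i)/(4p)$ have norm at most $1/2$ and satisfy

$$
(\lambda^i)^\top(f^j-f^i)=\frac{\|\lambda^i-\lambda^j\|^2}{4p}\ge34\gamma\qquad(j\ne i).\tag{16}
$$

**First stage.** Choose $u^1,\dots,u^N\in\mathbb R^k$ of norm $1/2$ with $(u^i)^\top u^j\le1/8$ for $i\ne j$. Scaled random sign vectors violate each of these inequalities with probability at most $\exp(-k/8)$, so such vectors exist for small enough $c$. The first-stage variables are $y=(f,u,w)$, and

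$$
\mathcal Y=\operatorname{conv}\{(f^i,u^i)\mid i=1,\dots,N\}\times[-a,a]^m .
$$

This polytope lies in the unit ball. Define $\phi_i(u)=1-4(u^i)^\top u$, which lies in $[0,2]$ on $\mathcal Y$. For $i\ne j$ we have $\|u^i+u^j\|\le\sqrt3/2$, and therefore

$$
\phi_i(u)+\phi_j(u)\ge2-\sqrt3>1/4\qquad\text{on }\mathcal Y.\tag{17}
$$

**Second stage.** An instance is indexed by a sign matrix $\tau\in\{-1,1\}^{N\times m}$ with rows $\tau_i$. A scenario consists of independent vectors $\xi_1,\dots,\xi_N\in\mathbb R^m$. With $\mathbf e_l$ the $l$-th unit vector, their distributions are

$$
\Pr(\xi_i=\pm\mathbf e_l)=\frac{\omega(1\pm\nu\tau_{il})}{2m},\qquad\Pr(\xi_i=0)=1-\omega .
$$

There is one recourse variable $x\ge0$, and the objective vector is $(f+x\mathbf 1)/2$. The constraints are $x\ge g_i(y)$ for $i=1,\dots,N$, where

$$
g_i(y)=\begin{cases}a\,(1-17\phi_i(u))-\xi_i^\top w&\text{if }\xi_i\ne0,\\-1&\text{if }\xi_i=0.\end{cases}
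$$

If $\phi_i(u)>1/8$, then $g_i(y)<0$ in every scenario. By (17), this holds for all but at most one $i$. If some $g_i(y)$ is positive, a solve returns the cut $(\lambda^\top f+g_i)/2$. Otherwise it returns $\lambda^\top f/2$. The squared norm of the gradient is at most $(2+(34a)^2)/4\le1$, and the optimal $x$ is at most $2a$. Hence Remark 1 is satisfied.

### 4.2. Lower Bound Results

Lemma 5 shows that an $\varepsilon$-solution reveals most of $\tau$. Proposition 3 bounds the number of solves that this requires.

**Lemma 5.** *If $Q(y,\lambda^i)\le v(\lambda^i)+\varepsilon$, then $\tau_{il}w_l\le0$ for at most $m/10$ indices $l$.*

*Proof.* Write $(f,u)=\sum_js_j(f^j,u^j)$ with convex coefficients, and let $s=1-s_i$. Then $\phi_i(u)\le2s$. We use (16), the bound $x\ge g_i(y)$ when $\xi_i\ne0$, and the bound $x\ge0$ otherwise. Since $\omega a=\gamma$, this gives

$$
2Q(y,\lambda^i)\ge(\lambda^i)^\top f^i+34\gamma s+\gamma(1-34s)-\frac{\omega\nu}m\tau_i^\top w
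=(\lambda^i)^\top f^i+\gamma-\frac{\omega\nu}m\tau_i^\top w .
$$

At $(f^i,u^i,a\tau_i)$, the function $g_i$ is non-negative whenever $\xi_i\ne0$, and every other $g_j$ is negative. Equality therefore holds at this point. Comparing the two points gives

$$
2\varepsilon\ge\frac{\omega\nu}m\sum_l(a-\tau_{il}w_l).
$$

All summands are non-negative. Each index with $\tau_{il}w_l\le0$ contributes at least $\omega\nu a/m=20\varepsilon/m$ to the right-hand side. ∎

**Proposition 3.** *Suppose that an algorithm makes at most $T$ solves and returns an $\varepsilon$-solution with probability at least $2/3$ for every $\tau$. Then $T=\Omega(N\sqrt m\,\gamma\,\varepsilon^{-2})$.*

*Proof.* We give the algorithm more information. In a solve at $(\xi,y,\lambda)$, we reveal $\xi_i$ for the unique $i$ with $\phi_i(u)\le1/8$, if there is one. This determines the result of the solve.

Let $T_i$ be the number of draws whose $i$-th component is revealed, so that $\sum_iT_i\le T$. Let $\mathbb P_\tau$ be the distribution of the transcript, including the random choices of the algorithm. Let $\tau^{il}$ be $\tau$ with entry $(i,l)$ negated.

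Each newly revealed component is independent of the past. The chain rule for the Kullback–Leibler divergence gives

$$
\mathrm{KL}(\mathbb P_\tau\,\|\,\mathbb P_{\tau^{il}})=\mathbb E_\tau[T_i]\,\frac{\omega\nu}m\ln\frac{1+\nu}{1-\nu}\le\frac{3\omega\nu^2}m\,\mathbb E_\tau[T_i].
$$

The average of this divergence over $\tau$, $i$ and $l$ is at most $3T\omega\nu^2/(mN)$.

Estimate $\tau_{il}$ by the sign of $w_l$ in $\hat y(\lambda^i)$. By Lemma 5, the average error probability is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$. The error probabilities for entry $(i,l)$ under $\tau$ and $\tau^{il}$ sum to at least one minus the total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau^{il}}$. The average of this distance is therefore at least $1/5$. The inequalities of Pinsker and Jensen give

$$
\frac1{25}\le\frac{3T\omega\nu^2}{2mN}.
$$

Since $\omega\nu^2=800\sqrt m\,\varepsilon^2/\gamma$, the claim follows. ∎

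*Proof of Theorem 1(b).* For $p=2$, choose $\gamma=a$. Then $N=\Theta(m^{1/4})$, and Proposition 3 gives $T=\Omega(m^{1/4}\varepsilon^{-2})$. For $p\ge3$, choose $\gamma=40\varepsilon$, which gives $T=\Omega(m^{1/2}\varepsilon^{-(p+1)/2})$.

The bound for arbitrary $q$ is the classical single-objective one. Let $\mathcal Y=[-1,1]\times\{0\}^{q-1}$ and let every objective be $\xi y_1$, where $\xi\in\{-1,1\}$ has mean $2\varepsilon$ or $-2\varepsilon$. An $\varepsilon$-optimal decision identifies the sign of the mean. Each solve adds $O(\varepsilon^2)$ to the divergence between the two cases, so $T=\Omega(\varepsilon^{-2})$. ∎

**Remark 4.** The revealed component $\xi_i$ determines the result of the solve for all weights at once. The lower bound therefore remains valid if one solve returns the objective vectors and cuts for all weights, as the parametric subproblem of Raith et al. (2025) does. The instances also belong to the class in Remark 3, so both parts of Theorem 1 hold for that class.

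### 4.3. Comparison of the MBA and Scalarisation

If line 5 of Algorithm 1 is used for every record, the weights are treated separately and the cost is $\tilde O(\varepsilon^{-(p+3)/2})$. Table 1 compares this with Theorem 1.

**Table 1.** Number of solves for $q\le\varepsilon^{-2}$, up to logarithmic factors.

| Objectives | Separate weighted-sum problems | MBA | Ratio |
|---|---|---|---|
| $p=2$ | $\varepsilon^{-5/2}$ | $q^{1/4}\varepsilon^{-2}$ | $(q\varepsilon^2)^{-1/4}$ |
| $p=3$ | $\varepsilon^{-3}$ | $q^{1/2}\varepsilon^{-2}$ | $(q\varepsilon^2)^{-1/2}$ |
| $p\ge4$ | $\varepsilon^{-(p+3)/2}$ | $q^{1/2}\varepsilon^{-(p+1)/2}$ | $(q\varepsilon^2)^{-1/2}$ |

The gain from sharing cuts is governed by $q\varepsilon^2$. When $q\ge\varepsilon^{-2}$, no decomposition algorithm improves on scalarisation by more than logarithmic factors in the worst case.

Formula (15) explains why two objectives behave differently. For $p=2$, the most expensive phase is the one with gap $q^{-1/2}$, which has about $q^{1/4}$ weights. For $p=3$, all later phases have the same cost bound as that one. For $p\ge4$, the last phase dominates.

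## 5. Conclusion and Future Work

In this paper, we have determined the number of scenario subproblems needed to solve an MSLP for all weights, up to logarithmic factors. The optimal bound is attained by using weighted optimality cuts as control variates. For two or three objectives and a fixed number of first-stage variables, all weights together cost essentially the same as one.

Several questions remain. Firstly, for $p\ge4$ our lower bound needs $q$ to be at least logarithmic in $1/\varepsilon$, and a smaller exponent may be possible for constant $q$. Secondly, we count only subproblem solves. The master step computes the mean of a log-concave distribution, our constants are large, and we have not tested the MBA numerically. It would be useful to know whether a level or bundle method achieves the same bound with corrected cuts. Finally, the corresponding questions are open for problems that require feasibility cuts and for problems with more than two stages.

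## Appendix A. Proof of Lemma 2

We use two published facts.

- If a density on a convex set is $\exp(-q\|y\|^2/2)$ times a log-concave function, then $g^\top y$ has variance at most $\|g\|^2/q$ (Brascamp and Lieb, 1976).
- A real log-concave random variable $X$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr(|X-\mathbb EX|>us)\le\exp(1-u)$ for $u\ge0$ (Lovász and Vempala, 2007, Section 5).

Let $f_t=d_t-\kappa|d_t|$. This function is concave and $2G$-Lipschitz. We first show that

$$
\int\exp(\theta f_t)\,\mathrm d\mu_t\le1 .\tag{A.1}
$$

In the proof of (A.1), expectations refer to $y\sim\mu_t$. As an affine image of a log-concave vector, $d_t(y)$ is log-concave. Its standard deviation satisfies $s\le G/\sqrt q$, and its mean is zero because $y_t$ is the mean of $\mu_t$. If $s=0$, then (A.1) is immediate.

Otherwise, the density bound gives $\Pr(|d_t|\le u)\le2u/s$. Hence $\mathbb E|d_t|\ge s/4$ and $\mathbb Ef_t\le-\kappa s/4$. For $c_0\le1/4$ we have $\theta s\le c_0\kappa\le1/4$. The inequalities $\exp(x)\le1+x+x^2\exp|x|$ and $|f_t|\le2|d_t|$, together with the tail bound, give

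$$
\mathbb E\exp(\theta f_t)\le1-\theta\kappa s/4+c'\theta^2s^2
$$

for an absolute constant $c'$. Choosing $c_0=\min\{1/4,1/(4c')\}$ proves (A.1).

The left-hand side of (A.1) is the ratio of the normalising constants of $\mu_{t+1}$ and $\mu_t$. Multiplying over $t$ gives

$$
\int\exp\Big(\theta\sum_tf_t\Big)\,\mathrm d\mu_1\le1 .
$$

Fix $y\in\mathcal Y$. The set $y+(\mathcal Y-y)/n$ is contained in $\mathcal Y$ and has $\mu_1$-measure at least $n^{-q}\exp(-q/2)$. On this set, $\sum_tf_t\ge\sum_tf_t(y)-4G$. Therefore

$$
\sum_tf_t(y)\le4G+\frac{q(\ln n+1/2)}\theta=O\big(G\sqrt q\,\log(2n)/\kappa\big).\qquad∎
$$

## Appendix B. Proof of Lemma 3

By scaling, assume that $G=1$. Write $x_+=\max\{x,0\}$ and $x_t=X_t(y)_+$. We show that, with probability at least $1-\beta/2$, for all $y\in\mathcal Y$,

$$
\Big|\sum_t(x_t-\mathbb E_tx_t)\Big|\le\kappa\sum_t\mathbb E_tx_t+O\big(\sqrt q\,\log^4(n/\beta)/\kappa\big).\tag{B.1}
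$$

Applying (B.1) to $X_t$ and to $-X_t$ proves the lemma.

*Step 1: decomposition into scales.* Let $K=\lceil\log_2n\rceil$, $\sigma_k=2^{-k}$ and $s=2\sqrt{\ln n}$. For $w=(w_1,\dots,w_K)\in(\mathbb R^q)^K$, put $\psi_{0,t}=0$ and

$$
\psi_{k,t}=(X_t(w_k)-s\sigma_k)_+\qquad(k=1,\dots,K).
$$

Let $\Delta_{k,t}(w)$ be the projection of $\psi_{k,t}-\psi_{k-1,t}$ onto the interval $[-4s\sigma_k,4s\sigma_k]$. It depends on $w$ only through $w_k$ and, if $k>1$, through $w_{k-1}$.

Let $P_y$ be the distribution under which the $w_k$ are independent with $w_k\sim\mathcal N(y,\sigma_k^2I)$. Fix $X_t$. Outside an event of $P_y$-probability at most $2K/n^2\le2/n$, we have $|X_t(w_k)-X_t(y)|\le s\sigma_k$ for all $k\ge1$. In that case

$$
(x_t-2s\sigma_k)_+\le\psi_{k,t}\le x_t\qquad(k=0,\dots,K).
$$

The projections then change nothing, $|\Delta_{k,t}|\le x_t$, and $|\sum_k\Delta_{k,t}-x_t|\le2s/n$. On the exceptional event we use $|\Delta_{k,t}|\le4s\sigma_k$ and $x_t\le1$. We obtain

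$$
\Big|\sum_k\int\Delta_{k,t}\,\mathrm dP_y-x_t\Big|\le\frac{12s}n,\qquad\int|\Delta_{k,t}|\,\mathrm dP_y\le x_t+\frac{4s}n .\tag{B.2}
$$

*Step 2: one scale.* Fix $k$ and a sign, and put $\theta_k=\kappa/(4Ks\sigma_k)$ and

$$
Z(w)=\sum_t\Big(\pm(\Delta_{k,t}-\mathbb E_t\Delta_{k,t})-\frac\kappa K\,\mathbb E_t|\Delta_{k,t}|\Big).
$$

We have $|\theta_k\Delta_{k,t}|\le\kappa/K\le1$, and $\exp(x)\le1+x+x^2$ for $|x|\le1$. Hence

$$
\mathbb E_t\exp(\pm\theta_k\Delta_{k,t})\le\exp\Big(\pm\theta_k\mathbb E_t\Delta_{k,t}+\theta_k\frac\kappa K\,\mathbb E_t|\Delta_{k,t}|\Big).
$$

It follows that $\mathbb E\exp(\theta_kZ(w))\le1$ for each fixed $w$.

Let $P^*$ be the distribution under which the $w_i$ are independent with $w_i\sim\mathcal N(0,(\sigma_i^2+1/q)I)$. By Markov's inequality, with probability at least $1-\beta/(4K)$,

$$
\int\exp(\theta_kZ)\,\mathrm dP^*\le4K/\beta .\tag{B.3}
$$

This event does not depend on $y$. Since $\|y\|\le1$ and $\ln(1+x)\le\sqrt x$,

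$$
\mathrm{KL}\big(\mathcal N(y,\sigma^2I)\,\|\,\mathcal N(0,(\sigma^2+1/q)I)\big)\le\frac q2\ln\Big(1+\frac1{q\sigma^2}\Big)\le\frac{\sqrt q}{2\sigma}.
$$

The marginals of $P_y$ and $P^*$ on the at most two vectors that determine $Z$ therefore have divergence at most $\sqrt q/\sigma_k$. We apply to these marginals the change of measure inequality

$$
\int g\,\mathrm dP\le\mathrm{KL}(P\,\|\,P')+\ln\int\exp(g)\,\mathrm dP'
$$

with $g=\theta_kZ$. On the event (B.3), this gives

$$
\int Z\,\mathrm dP_y\le\frac{4Ks}\kappa\Big(\sqrt q+\ln\frac{4K}\beta\Big)\qquad\text{for all }y\in\mathcal Y.\tag{B.4}
$$

*Step 3: all scales.* With probability at least $1-\beta/2$, inequality (B.4) holds for all $k$ and both signs. Sum it over $k$ and use (B.2), which also holds after taking conditional expectations. This gives

$$
\Big|\sum_t(x_t-\mathbb E_tx_t)\Big|\le\kappa\sum_t\mathbb E_tx_t+\frac{4K^2s}\kappa\Big(\sqrt q+\ln\frac{4K}\beta\Big)+28s ,
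$$

which implies (B.1). ∎
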